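# On the Streaming Complexity of Weighted Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the constant pass Set Cover algorithm of Demaine, Indyk, Mahabadi and Vakilian to weighted sets. For $n$ elements and $m$ sets with weights in $[1,W]$, our randomized algorithm makes $2r-1$ passes and uses $\tilde O(mW^{1-1/r}n^{1/r}+n)$ space, even if the stream inserts and deletes individual memberships. Its approximation factor is $\ln n+2r$ in polynomial time and $r+\varepsilon$, for any fixed $\varepsilon>0$, in exponential time. For every fixed $r$ we prove that this space is optimal up to polylogarithmic factors, provided that $W\le n$ and $\max\{n,W^{44}\}\le m\le n^{O(1)}$. The lower bound holds even for $2r$ passes and polylogarithmic approximation. We also show that for weights in $[1,n]$ and $m$ a large enough polynomial in $n$, a polylogarithmic approximation in $o(\log n/\log\log n)$ passes needs $mn^{1-o(1)}$ space.

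## 1 Introduction

An instance of Set Cover consists of a universe $\mathcal E$ of $n$ elements and a collection $\mathcal S$ of $m$ weighted subsets. We seek a subcollection that covers $\mathcal E$ and has the minimum total weight, denoted OPT. The greedy algorithm has approximation factor $1+\ln n$ for arbitrary weights [7], and improving the leading constant is NP-hard already for unit weights [9]. Thus weights make little difference off-line. We determine how much difference they make when the input does not fit in memory.

We use three models.

1. *Set streaming model:* The algorithm scans the sets in a fixed order, possibly several times.
2. *Dynamic streaming model:* The stream inserts and deletes pairs $(S,e)$ in any order, and each update carries the weight of $S$. Every pair ends with multiplicity 0 or 1, and $e\in S$ in the latter case. This generalizes the first model.
3. *Multi-party communication model:* The sets are divided among parties, who reply to the broadcasts of a coordinator.

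Demaine, Indyk, Mahabadi and Vakilian [8] turned any off-line $\rho$-approximation for unit weights into an $O(4^{1/\delta}\rho)$-approximation with $O(4^{1/\delta})$ passes and $\tilde O(mn^\delta+n)$ space. Har-Peled et al. [13] replaced $4^{1/\delta}$ by $1/\delta$, and Assadi [1] sharpened the constants. Bateni et al. [5] and Indyk et al. [14] obtained factors close to $\ln n$ in polynomial time. Assadi and Sundaresan [4] recently showed that this trade-off is optimal up to a constant factor in the number of passes. These bounds, summarized in Figure 1, concern unit weights. For weighted sets, one-pass algorithms appear in [11,3]. Deletions, with a non-constant number of passes, are treated in [2].

| Result | Weights | Approximation | Passes | Space |
|---|---|---|---|---|
| [8] | unit | $O(4^r\rho)$ | $O(4^r)$ | $\tilde O(mn^{1/r})$ |
| [13] | unit | $O(r\rho)$ | $2r$ | $\tilde O(mn^{1/r})$ |
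| [1] | unit | $r+\varepsilon$ | $2r+1$ | $\tilde O(mn^{1/r})$ |
| [5,14] | unit | $(1+\varepsilon)\ln n$ | $O(r)$ | $\tilde O(mn^{1/r})$ |
| [4] | unit | polylog | $p$ | $\tilde\Omega(mn^{1/p})$ |
| Theorem 1 | $[1,W]$ | $r\rho+\varepsilon$, or $\ln n+2r$ | $2r-1$ | $\tilde O(mW^{1-1/r}n^{1/r})$ |
| Corollary 2 | $[1,W]$ | polylog | $2r$ | $\tilde\Omega(mW^{1-1/r}n^{1/r})$ |

**Fig. 1.** Earlier and new bounds for fixed $r,p,\varepsilon$. Upper bounds omit an additive $\tilde O(n)$. The last row assumes $W\le n$ and $\max\{n,W^{44}\}\le m\le n^{O(1)}$.

**Our results.** Theorem 1 extends the main theorem of [8] to weights and to dynamic streams. For unit weights in the set streaming model, its gain over [1] is modest, mainly two passes.

The larger part of the paper shows that the space bound is optimal, in the range given in Figure 1, both in its dependence on $W$ and in its exponent (Theorem 2). Additional passes reduce the factor $(n/W)^{1/r}$, but no constant number of them removes the factor $W$. In particular, the guarantee of $\tilde O(mn^\delta)$ space in a constant number of passes is false for general weights when $\delta<1/43$ (Corollary 3). We know of no earlier separation of this kind between weighted and unweighted Set Cover.

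**Our techniques.** The algorithm adapts known tools to weights. Set sampling and element sampling come from [8], and their iterated use from [13,1]. Storing few sets per sampled element and stopping the greedy algorithm early are ideas of [5].

As in [6,4], our hard instance contains a chain of useful sets that arrive in reverse order. The new feature is that consecutive links are concealed from each other by light sets. Each link consists of two heavy sets, hidden among random decoys, and $O(W)$ light sets on average. Until the algorithm learns about $W$ relevant bits of the two heavy sets, it cannot detect that the link leads anywhere. We prove this by combining the sampling of weak random sources [15,16] with small-bias masking [10]. The relevant bits lie in a hidden part of the universe of density roughly $(W/n)^{1/r}$. Two consecutive links share one hidden part, which is why the exponent improves only every second pass.

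**Preliminaries.** The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(mn)$. We assume that $W\le(mn)^{O(1)}$ is a known integer and that each weight takes $O(\log mn)$ bits. The off-line algorithm is assumed to run in near-linear space, as the greedy algorithm and exhaustive search ($\rho=1$) do. We may assume $\rho\le1+\ln n$.

A *$q$-random subset* contains each element independently with probability $q$. Divergence $\mathrm{KL}$, mutual information $I$ and binary entropy $H$ use natural logarithms. We write $\mathrm{KL}(f)$ for the divergence of $f$ from the uniform distribution.

## 2 A Constant Pass Algorithm for Weighted Sets

**Theorem 1 (Main Theorem).** *Let the weights lie in $[1,W]$, let $r\le n$ be a positive integer, and let $1/n\le\varepsilon\le1$. An off-line $\rho$-approximation algorithm for weighted Set Cover yields a randomized dynamic streaming algorithm that makes $2r-1$ passes, uses*
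$$\tilde O\big(mW^{1-1/r}n^{1/r}/\varepsilon+n\big)$$
*bits, and returns an $(r\rho+\varepsilon)$-approximate cover with high probability. A polynomial time variant, with $\varepsilon=1$, has approximation factor $\ln n+2r$.*

We try in parallel every power of two $K$ with $1\le K<2mW$. The guess $K$ is *correct* if $\mathrm{OPT}\le K<2\,\mathrm{OPT}$. The run for $K$ ignores all sets heavier than $K$. For a large constant $c$, its parameters are
$$W_K=\min\{W,K\},\qquad g=\Big\lceil\frac{2mW_K}{\varepsilon K}\Big\rceil,\qquad F=\lceil cg\ln(mn)\rceil,$$
$$s=\max\{1,(n/K)^{1/r}\},\qquad t=\lceil csK\ln^2(mn)\rceil.$$
An element is *rare* if it belongs to at most $F$ sets, and *frequent* otherwise.

### 2.1 Sampling Tools

**Set Sampling.** Assign each set to one of $g$ groups independently at random. Let $\mathcal S_{\rm rnd}$ be the lightest group. It is known after the first pass.

**Lemma 1.** *The weight of $\mathcal S_{\rm rnd}$ is at most $\varepsilon K/2$. With high probability it covers all frequent elements.*

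*Proof:* The average group weighs at most $mW_K/g\le\varepsilon K/2$. A given group misses a given frequent element with probability at most $(1-1/g)^F\le(mn)^{-c}$. Take a union bound over all groups and elements. □

**Lemma 2.** *For a given element, one pass and $\tilde O(F)$ bits suffice to decide whether it is rare and, if so, to list the sets containing it.*

*Proof:* We use power sums, as in [12]. Fix a prime in $(m,2m]$. Maintain the number of indices $i$ with $e\in S_i$, and the first $\min\{F,m\}$ power sums of these indices modulo the prime. These quantities are linear in the updates. If the count is at most $F$, Newton's identities give the polynomial whose roots are the indices. □

**Element Sampling.** Fix a nonempty $U\subseteq\mathcal E$ and draw $t$ elements of $U$ with replacement. Samples are counted with multiplicity.

**Lemma 3.** *With high probability, every collection of at most $(\ln n+2)K$ sets that misses at most $t/(2s)$ rare samples misses at most $|U|/s$ rare elements of $U$.*

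*Proof:* Consider a collection that misses more than $|U|/s$ rare elements of $U$. By the Chernoff bound, it misses at most $t/(2s)$ rare samples with probability at most $\exp(-t/(8s))$. There are $\exp(O(K\ln^2(mn)))$ collections, so a union bound applies for large $c$. □

### 2.2 Our Algorithm

> **Weighted-Sample-Cover**$(K)$
>
> Let $U_1=\mathcal E$.
>
> For $j=1,\dots,r-1$:
> 1. Draw $t$ samples from $U_j$ (none if $U_j$ is empty) and apply Lemma 2 to them. ⟨⟨*One pass*⟩⟩
> 2. Let $\mathrm{sol}_j$ be a $\rho$-approximate cover of the rare samples.
> 3. Let $U_{j+1}$ be the part of $U_j$ missed by $\mathcal S_{\rm rnd}\cup\mathrm{sol}_j$. ⟨⟨*One pass*⟩⟩
>
> Abort if $|U_r|>t$. Otherwise apply Lemma 2 to all of $U_r$. ⟨⟨*One pass*⟩⟩
>
> Let $\mathrm{sol}_r$ be a $\rho$-approximate cover of the rare elements of $U_r$.
>
> Return $\mathcal S_{\rm rnd}\cup\mathrm{sol}_1\cup\dots\cup\mathrm{sol}_r$.

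**Fig. 2.** The run for one guess. It also aborts if an off-line instance has no cover. The algorithm outputs the lightest returned solution.

The polynomial time variant uses the greedy algorithm. For $j<r$ it stops as soon as at most $t/(2s)$ rare samples remain uncovered.

**Lemma 4.** *The algorithm makes $2r-1$ passes and meets the space bound of Theorem 1.*

*Proof:* The passes are marked in Figure 2. The weights, groups, solutions, sample multiplicities and current $U_j$ take $\tilde O(m+n)$ bits. Lemma 2 is applied to at most $\min\{t,n\}$ distinct elements at a time, and $F=\tilde O(mW_K/(\varepsilon K))$.

We have $\min\{t,n\}=\tilde O(K(n/K)^{1/r})$, using $t$ when $K\le n$ and $n$ when $K>n$. The sketches therefore take $\tilde O(mW_K(n/K)^{1/r}/\varepsilon)$ bits. Finally, $W_K\le W^{1-1/r}K^{1/r}$, and there are $O(\log mn)$ guesses. □

**Lemma 5.** *With high probability every returned solution is a cover, and the correct guess returns one with the factor claimed in Theorem 1.*

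*Proof:* A returned solution covers all rare elements by construction, and all frequent ones by Lemma 1.

Let $K$ be correct. No set of an optimal cover is ignored, so each off-line instance has optimum at most OPT. In the first variant each $\mathrm{sol}_j$ weighs at most $\rho\,\mathrm{OPT}$.

In the second variant, a greedy step of weight $w$ covers at least a $w/\mathrm{OPT}$ fraction of the remaining rare samples. For $j<r$, the steps before the last thus weigh at most $\mathrm{OPT}\ln(2s)$ in total, and the last weighs at most OPT. So $\mathrm{sol}_j$ weighs at most $(\ln s+2)\mathrm{OPT}$.

Since weights are at least 1, in both variants $\mathrm{sol}_j$ has at most $(\ln n+2)K$ sets. Lemmas 1 and 3 give $|U_{j+1}|\le|U_j|/s$. Hence $|U_r|\le n/s^{r-1}\le sK\le t$, and the run does not abort.

The first variant has factor $r\rho+\varepsilon$. The second has factor at most
$$1+(r-1)(\ln s+2)+\big(1+\ln(n/s^{r-1})\big)=\ln n+2r.\qquad\square$$

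Lemmas 4 and 5 prove Theorem 1. The parameter $W$ can also be replaced by the size of an optimal cover.

**Corollary 1.** *For polynomially bounded weights, if some optimal cover has at most $k$ sets and $k$ is known, then $2r-1$ passes and $\tilde O(mk^{1-1/r}n^{1/r}+n)$ bits suffice for an $O(r\rho)$-approximation.*

*Proof:* For each guess $K$, discard the sets heavier than $K$ and raise the other weights to at least $K/k$. Rescale, apply Theorem 1 with $W=k$, and keep the lightest cover. For the correct guess the optimum grows by at most $K<2\,\mathrm{OPT}$. □

## 3 Lower Bounds

The lower bound holds in the set streaming model, even for estimating OPT. It applies to algorithms that find a cover, since the weight of the cover is an estimate.

**Theorem 2.** *Let $p,W\ge1$ and $m,n\ge2$ be integers, let $\alpha\ge1$, and put $r=\lceil p/2\rceil$. Let $Q$ be the least power of two that is at least $2000\,\alpha p\ln(mn)$. Assume*
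$$m\ge(WQ)^{43}\qquad\text{and}\qquad n\ge WQ^{12r}.$$
*Any $p$-pass algorithm that, on instances with weights in $\{1,W\}$, outputs a value in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$ uses more than $mW^{1-1/r}n^{1/r}/Q^{23}$ bits.*

Throughout this section,
$$X=WQ,\qquad \gamma=Q^{12}(W/n)^{1/r}\le1,\qquad \Gamma=\mathbb F_2^{\log_2Q}.$$
Let $\pi$ and $\nu$ be the laws of a $(1/Q)$-random and a $\gamma$-random subset of $\mathcal E$, respectively.

### 3.1 Masks and Light Sets

A distribution on $\Gamma^{\mathcal E}$ is *symmetric* if the probability of a vector depends only on the positions of its zeros. Given a partition $P$ of $\mathcal E$ and a list $\mathcal C$ of vectors in $\Gamma^{\mathcal E}$, a *$P$-mask* is a random vector that agrees on each part with an independently chosen uniform member of $\mathcal C$.

**Lemma 6 (Masking Lemma).** *There are a list $\mathcal C$ of $X^{19}$ vectors and a list $\mathcal P$ of $X^3$ partitions, each into $W$ possibly empty parts, with the following properties.*

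1. *For every $e$, independent uniform $c,c'\in\mathcal C$ satisfy $\Pr[c(e)=c'(e)]\le2/Q$.*
2. *Let $x$ have a symmetric distribution $f$, and let $\lambda$ be an independent $P$-mask. The total variation distance of $x+\lambda$ from uniform, averaged over $P\in\mathcal P$, is at most $2Q^2\,\mathrm{KL}(f)/W+5/Q$.*

*Proof:* **Choosing the vectors.** For nonempty $T\subseteq\mathcal E$, let $\beta(T)$ be the average of $(\mathbb E_{c\in\mathcal C}\chi(c))^2$ over the characters $\chi$ of $\Gamma^{\mathcal E}$ with support exactly $T$. Then
$$\beta(T)=\mathbb E_{c,c'}\prod_{e\in T}\kappa\big(c(e)+c'(e)\big),$$
where $\kappa(0)=1$ and $\kappa(z)=-1/(Q-1)$ for $z\neq0$. Define $\bar\beta(T)$ in the same way with $|\kappa|$ in place of $\kappa$.

Choose the members of $\mathcal C$ uniformly and independently, and put $k=\lceil9\log_2X\rceil\le X$. Then $\mathbb E\beta(T)=X^{-19}$. For $|T|=k$ we have $\mathbb E\bar\beta(T)\le X^{-19}+(2/Q)^k\le2X^{-9}$.

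Changing one vector changes either quantity by at most $4X^{-19}$. By McDiarmid's inequality, each exceeds its mean by $X^{-8}/2$ with probability at most $\exp(-X^3/32)$. There are at most $(n+1)^k\le\exp(X^2)$ sets of size at most $k$. So some list has $\beta(T)\le X^{-8}$ for $|T|\le k$ and $\bar\beta(T)\le X^{-8}$ for $|T|=k$. Since $\beta(T)\le\bar\beta(T')$ whenever $T'\subseteq T$,
$$\beta(T)\le X^{-8}\quad\text{for all }T\ne\emptyset.\tag{1}$$
Property 1 follows from $\Pr[c(e)=c'(e)]=1/Q+(1-1/Q)\beta(\{e\})$.

**Choosing the partitions.** Put $\ell=\lceil2\log_QX\rceil$, so that $X^2\le Q^\ell\le X^3$. A partition is *bad* for $J\subseteq\mathcal E$ if some part contains at least $\ell$ elements of $J$. Assign the elements to parts uniformly and independently. If $|J|\le W/Q$, the result is bad for $J$ with probability at most $W(|J|/W)^\ell\le Q^{-2}$.

Draw $X^3$ such partitions. By Hoeffding's inequality, more than a $1/Q$ fraction are bad for $J$ with probability at most $\exp(-X^3/(2Q^2))$. There are at most $(n+1)^{W/Q}\le\exp(W)$ choices of $J$. Fix a list $\mathcal P$ for which this happens for no $J$.

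A vector $d\in[0,1]^{\mathcal E}$ *overloads* a partition if its sum on some part exceeds $2\ell$. We claim that
$$\text{if }\textstyle\sum_ed_e\le W/(4Q)\text{, then }d\text{ overloads at most a }4/Q\text{ fraction of }\mathcal P.\tag{2}$$
Put each $e$ in $J$ independently with probability $d_e$. Then $|J|\le W/Q$ with probability at least $3/4$. By Chebyshev's inequality, a part with sum $y>2\ell$ receives at most $\ell-1$ elements with probability at most $y/(y/2+1)^2\le1/2$. So for each overloaded partition, with probability at least $1/4$ it is bad for $J$ and $|J|\le W/Q$. Averaging over $\mathcal P$ gives (2).

**Truncating the source.** Reveal $x$ one coordinate at a time. Let $\mu_e$ be the law of $x(e)$ given the earlier coordinates, and set
$$d_e=\log_Q\Big(Q\sum_z\mu_e(z)^2\Big)\in[0,1].$$
Pinsker's inequality gives $Q\sum_z\mu_e(z)^2\le1+2Q\,\mathrm{KL}(\mu_e)$, so $d_e\le Q\,\mathrm{KL}(\mu_e)/2$. By the chain rule, Markov's inequality and (2), the vector $d$ overloads a random $P\in\mathcal P$ with probability at most
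$$2Q^2\,\mathrm{KL}(f)/W+4/Q.\tag{3}$$

Fix $P$. The number $d_e$ is known before $x(e)$ is drawn. Let $x^*$ follow $x$ until the next $d_e$ would raise the sum of its part above $2\ell$, and draw that coordinate and all later ones uniformly. Then $x^*=x$ unless $d$ overloads $P$. The stopping rule depends only on the positions of zeros, so $x^*$ is symmetric. Write $\mu_e^*,d_e^*$ for its conditional laws and their associated numbers.

Let $U$ be a union of $j$ parts. Draw each coordinate of $x^*$ using its own independent seed, and fix the seeds outside $U$. The density of $x^*|_U$ relative to uniform is then $\prod_{e\in U}Q\mu^*_e(z(e))$, where $\mu_e^*$ depends only on earlier coordinates of $z\in\Gamma^U$. Averaging the coordinates in reverse order gives
$$\mathbb E_{z\text{ uniform}}\prod_{e\in U}\big(Q\mu_e^*(z(e))\big)^2Q^{-d_e^*}=1.$$
Since $\sum_{e\in U}d^*_e\le2\ell j$, the density has second moment at most $Q^{2\ell j}\le X^{6j}$. By convexity this remains true after averaging over the seeds.

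**Adding the mask.** By Parseval's identity, the sum of $(\mathbb E\chi(x^*))^2$ over the characters supported in $U$ is at most $X^{6j}$. By symmetry, $\mathbb E\chi(x^*)$ depends only on the support of $\chi$. If a support meets exactly $j$ parts, then (1) shows that $(\mathbb E\chi(\lambda))^2$ averages to at most $X^{-8j}$ over the characters with that support. Hence
$$\sum_{\chi\ne1}\big(\mathbb E\chi(x^*+\lambda)\big)^2\le\sum_{j\ge1}\binom WjX^{-2j}\le\exp(W/X^2)-1\le2/Q^2.$$
Thus $x^*+\lambda$ is within distance $1/Q$ of uniform. Adding (3) proves Property 2. □

**The light sets.** For every $P\in\mathcal P$, every part $U$ of $P$, and all $c,c'\in\mathcal C$, cut $\{e\in U:c(e)=c'(e)\}$ into as few pieces of size at most $\lceil n/X\rceil$ as possible. Cut $\mathcal E$ itself in the same way, so that a cover always exists. These pieces are the *light sets*, and each has weight 1. Their number is at most $X^{41}(W+X)+X\le m/4$.

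Let $\lambda=\lambda'+\lambda''$, where $P\in\mathcal P$ is uniform and $\lambda',\lambda''$ are independent $P$-masks. We call $\lambda$ a *double mask*. Its zero set $T$ is a union of at most $W+|T|X/n$ light sets. By Property 1, this number has expectation at most $3W$.

### 3.2 The Hard Instances

The stream has $p$ *levels*, in the order $p,p-1,\dots,1$, followed by a final block. Each level has two blocks of $m_0=\lfloor m/(4p)\rfloor$ sets of weight $W$.

First draw a *context* $\omega$, consisting of the following independent objects for $1\le t\le p$.

- Uniform indices $i_t,j_t\in\{1,\dots,m_0\}$.
- A triple $Z_t=(R_t,A_t^*,B_t^*)$. Here $R_t$ is a $\frac12$-random subset of $\mathcal E$, and $A_t^*,B_t^*$ are independent $\frac1Q$-random subsets of $R_t$.
- For odd $t$, a set $V_t\sim\nu$. For even $t$ we put $V_t=V_{t-1}$.

Let $Y_t=A_t^*\cap B_t^*$ and $Y_{p+1}=\emptyset$. The final block contains $\mathcal E\setminus Y_1$ with weight $W$, all light sets, and enough empty sets to bring the total to $m$.

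Given $\omega$, the levels are generated independently. Each is either *free* or *planted*.

1. Draw $a_t\in\Gamma^{\mathcal E}$ uniformly. In a free level, $b_t$ is uniform and independent of $a_t$. In a planted level, $b_t=a_t+\lambda_t+\zeta_t$. Here $\lambda_t$ is a fresh double mask, and $\zeta_t$ is independent, uniform on $Y_{t+1}$ and zero elsewhere.
2. The set $A_t$ agrees with $A_t^*$ on $R_t\setminus\{e\in V_t:a_t(e)=0\}$. It contains each other element independently with probability $1/Q$. Define $B_t$ from $B_t^*$ and $b_t$ in the same way.
3. Put $A_t$ at position $i_t$ of the first block and $B_t$ at position $j_t$ of the second. Fill the other positions with independent *decoys* drawn from $\pi$.

Let $\mathcal D_t$ be the distribution in which levels $1,\dots,t$ are planted and the others are free.

**Lemma 7.** *Under $\mathcal D_p$ we have $\mathrm{OPT}\le303pW$ with probability at least $0.99$. Under $\mathcal D_{p-1}$ we have $\mathrm{OPT}>303\alpha pW$ with probability at least $0.99$.*

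*Proof:* If $e\in Y_t\setminus(A_t\cup B_t)$, then $a_t(e)=b_t(e)=0$. In a planted level this forces $\lambda_t(e)=0$ or $e\in Y_{t+1}$. So under $\mathcal D_p$ the universe is covered by $\mathcal E\setminus Y_1$, all $A_t,B_t$, and the zero sets of all $\lambda_t$. By Markov's inequality, with probability at least $0.99$ the zero sets need at most $300pW$ light sets. The first claim follows.

Under $\mathcal D_{p-1}$, fix the indices and the vectors $\lambda_t$. Distinct elements now behave independently. With probability $\gamma^r(2Q^2)^{-p}$, an element $e$ lies in $V_t\cap Y_t$ for all $t\le p$. Given this, the $2p$ values $a_t(e),b_t(e)$ are independent and uniform, because of $\zeta_t$ for $t<p$ and because level $p$ is free. If they all vanish, then $e$ avoids every $A_t,B_t$ with probability at least $2^{-p}$. Thus $e$ is missed by these sets and by $\mathcal E\setminus Y_1$ with probability at least
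$$\gamma^r(4Q^4)^{-p}\ge Q^{12r-5p}\,W/n\ge WQ^2/n.$$

Put $\theta=303\alpha p$, and fix stream positions of total weight at most $\theta W$. The light sets among them cover at most $\theta W\cdot2n/X\le n/2$ elements. The at most $\theta$ decoys all miss a given element with probability at least $1/2$. So these positions form a cover with probability at most $\exp(-WQ^2/4)$. A union bound over the at most $(m+1)^{\theta W}\le\exp(WQ)$ choices proves the second claim. □

### 3.3 What the Heavy Sets Reveal

We next bound what partial knowledge of $A_t,B_t$ reveals about $V_t,a_t,b_t$.

**Definition 1.** *For distributions $h,h'$ on subsets of $\mathcal E$, the experiment $\mathrm{Exp}(h,h')$ independently draws $A\sim h$, $B\sim h'$, $V\sim\nu$, uniform $a,b\in\Gamma^{\mathcal E}$, and a $\frac12$-random set $R$. It forms $A^*$ by redrawing the membership bits of $A$ on $\{e\in V:a(e)=0\}$, each with mean $1/Q$, and intersecting the result with $R$. It forms $B^*$ from $B$ and $b$ likewise, and sets $Z=(R,A^*,B^*)$.*

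In a free level, the tuple $(A_t,B_t,V_t,a_t,b_t,Z_t)$ is distributed as in $\mathrm{Exp}(\pi,\pi)$. Indeed, fix $R,V,a$ and $e\in R$. In both descriptions the bits $A(e)$ and $A^*(e)$ have mean $1/Q$. They are independent if $e\in V$ and $a(e)=0$, and equal otherwise. The same holds for $B$.

**Lemma 8 (Leakage Lemma).** *In $\mathrm{Exp}(h,h')$, put $\Delta=\mathrm{KL}(h\|\pi)+\mathrm{KL}(h'\|\pi)$ and $L(U)=I(a;Z\mid V=U)+I(b;Z\mid V=U)$. Then*

1. $I(V;Z)\le2Q^2\gamma\Delta$;
2. *every distribution $v$ on the support of $\nu$ satisfies $\mathbb E_{U\sim v}L(U)\le Q^2\big(\mathrm{KL}(v\|\nu)+2\gamma\Delta\big)$.*

*Proof:* Condition the bit $A(e)$ on the bits of $A$ in a $y$-random subset of $\mathcal E\setminus\{e\}$. Let $k_e(y)$ be the expected divergence of the resulting law from $\mathrm{Ber}(1/Q)$. By convexity, $k_e(y)$ is nondecreasing in $y$. Ordering the elements by independent uniform labels and applying the chain rule gives $\sum_e\int_0^1k_e(y)\,dy=\mathrm{KL}(h\|\pi)$. So $k_e=k_e(1/2)$ satisfies
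$$k_e\le\ln Q,\qquad\sum_ek_e\le2\,\mathrm{KL}(h\|\pi).$$
Define $k_e'$ from $h'$ in the same way.

Suppose that the set $N$ of redrawn positions contains each $e$ independently with probability $q_e\le1/2$. Write $O=(R,A^*)$, with coordinates $O_e$. We claim
$$I(N;O)\le Q^2\sum_eH(q_e)\,k_e.\tag{4}$$
Since $N_e$ is independent of $(O_{-e},N_{<e})$, the chain rule gives
$$I(N;O)=\sum_eI(N_e;O_e\mid O_{-e},N_{<e}).$$
Fix the conditioning in one term. Let $\mu$ be the conditional mean of $A(e)$, and let $\eta=|\mu-1/Q|$. If $e\notin R$, which has probability $1/2$, nothing is observed. Otherwise the observed bit has mean $1/Q$ when $e\in N$ and mean $\mu$ when $e\notin N$. Its information about $N_e$ is at most $H(q_e)$, and also at most
$$q_e\,\mathrm{KL}\big(\mathrm{Ber}(1/Q)\,\|\,\mathrm{Ber}(\mu)\big)\le\frac{q_e\eta^2}{\mu(1-\mu)}.$$
Use the first bound if $\eta\ge1/(2Q)$. Otherwise use the second, with $\mu(1-\mu)\ge1/(4Q)$ and $q_e\le H(q_e)$. In both cases the information is at most $4Q^2H(q_e)\eta^2$.

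The conditioning can be generated from $R\setminus\{e\}$, the bits of $A$ on that set, and independent randomness. Pinsker's inequality and convexity therefore give $\mathbb E[2\eta^2]\le k_e$. This proves (4).

For part 1, take $q_e=\gamma/Q$. Since $\gamma\ge Q^{12}/n$, we have $H(\gamma/Q)\le(\gamma/Q)\ln n\le\gamma$. The sets $A^*,B^*$ are independent given $(V,R)$, and $R$ is independent of $V$. Hence
$$I(V;Z)\le I(V;R,A^*)+I(V;R,B^*)\le2Q^2\gamma\Delta,$$
by data processing and (4).

For part 2, take $q_e=1/Q$ on $U$ and $q_e=0$ elsewhere. Given $V$ and $R$, the set $B^*$ is independent of $(a,A^*)$, and $A^*$ is independent of $(b,B^*)$. So (4) gives
$$L(U)\le Q^2\sum_{e\in U}\xi_e,\qquad\text{where }\xi_e=H(1/Q)(k_e+k_e').$$
Here $\xi_e\le1$ and $\sum_e\xi_e\le\Delta$. The variational inequality $\mathbb E_v\phi\le\mathrm{KL}(v\|\nu)+\ln\mathbb E_\nu\exp(\phi)$ now yields
$$\mathbb E_{U\sim v}\sum_{e\in U}\xi_e\le\mathrm{KL}(v\|\nu)+\gamma\sum_e(\exp(\xi_e)-1)\le\mathrm{KL}(v\|\nu)+2\gamma\Delta.\qquad\square$$

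### 3.4 Proof of the Lower Bound

Fix a deterministic $p$-pass algorithm with $\sigma$ bits of memory, where
$$\sigma\le mW^{1-1/r}n^{1/r}/Q^{23}=mW/(\gamma Q^{11}).$$
Its *transcript* lists the memory states at the ends of the blocks. Let $\Pi_t$ be the prefix that ends just after level $t$ in pass $t$, and let $\Pi_{p+1}$ be the whole transcript. Because the levels arrive in decreasing order, **level $t$ is not read between the ends of $\Pi_t$ and $\Pi_{t+1}$**.

A block is *consistent* with a prefix $\tau$ if each of its readings in $\tau$ takes the recorded previous state to the recorded next state. The prefix occurs exactly when all blocks are consistent with it. Hence
$$\Pr[\omega,\ \Pi_u=\tau]=\Pr[\omega]\prod_{t=0}^p\Phi_t.\tag{5}$$
For $t\ge1$, the factor $\Phi_t$ is the probability, given $\omega$, that both blocks of level $t$ are consistent. The factor $\Phi_0$ indicates consistency of the final block. Apart from $\tau$ and the indices:

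- $\Phi_0$ depends only on $Z_1$;
- $\Phi_t$ depends only on $(V_t,Z_t)$ if level $t$ is free;
- $\Phi_t$ depends only on $(V_t,Z_t,Z_{t+1})$ if level $t$ is planted.

Draw the first block of level $t$ from $\pi^{m_0}$, conditioned on consistency with $\Pi_t$, and let $h_t$ be the law of its $i_t$-th set. Define $h_t'$ from the second block and $j_t$. In $\mathrm{Exp}(h_t,h_t')$, let

- $f_t$ and $g_t$ be the laws of $a$ and $b$ given $(V,Z)=(V_t,Z_t)$;
- $v_t$ be the law of $V$ given $Z=Z_t$.

These laws are functions of $(\omega,\Pi_t)$. They are defined under all our distributions, since a free level can produce every outcome that a planted level can.

By the remark after Definition 1, $\mathrm{Exp}(h_t,h'_t)$ describes a single free level conditioned on consistency. Bayes' rule gives two facts.

**(A)** The value $f_t(a)$ is proportional to the probability that the first block is consistent, given $\omega$ and $a_t=a$. The same holds for $g_t$ and the second block. In particular, $f_t$ and $g_t$ are symmetric.

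**(B)** For a free level, $v_t(U)$ is proportional to $\nu(U)\Phi_t(U,Z_t)$. Moreover, the average of $\Phi_t(U,Z_t)$ over $Z_t$ does not depend on $U$, because the blocks are independent of $V_t$.

**Definition 2.** *The event $G_t$ holds if $\mathrm{KL}(f_t)+\mathrm{KL}(g_t)\le W/Q^3$ and, when $t$ is odd, also $\mathrm{KL}(v_t\|\nu)\le W/Q^6$.*

On $G_t$, planting level $t$ is almost undetectable until that level is read again.

**Lemma 9.** *Every value of $(\omega,\Pi_{t+1})$ in $G_t$ is at least $1-12/Q$ times as likely under $\mathcal D_t$ as under $\mathcal D_{t-1}$.*

*Proof:* Only the factor $\Phi_t$ in (5) differs, and it is the same for $\Pi_{t+1}$ as for $\Pi_t$. View $f_t,g_t$ as densities relative to uniform. By (A), the ratio of the planted factor to the free factor is
$$\mathbb E\big[f_t(a)\,g_t(a+\lambda'+\lambda''+\zeta_t)\big],$$
where $a$ is uniform and $\lambda',\lambda''$ are independent $P$-masks for a uniform $P\in\mathcal P$.

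Fix $P$ and $\zeta_t$. Put $\bar f(x)=\mathbb Ef_t(x+\lambda')$ and $\bar g(x)=\mathbb Eg_t(x+\lambda'')$. Substituting $x=a+\lambda'$, the expectation becomes
$$\mathbb E_x\big[\bar f(x)\bar g(x+\zeta_t)\big]\ge1-\mathbb E_x(1-\bar f(x))_+-\mathbb E_x(1-\bar g(x))_+.$$
The subtracted terms are the total variation distances in Lemma 6. On $G_t$, their sum averages to at most $2/Q+10/Q$ over $P$. □

Conversely, while the preceding level is free, the algorithm learns little about the next one.

**Lemma 10.** *We have $\Pr_{\mathcal D_0}[G_1]\ge1-3/Q$. For $2\le u\le p$, we have $\Pr_{\mathcal D_{u-2}}[G_{u-1}\setminus G_u]\le3/Q$.*

*Proof:* Work under $\mathcal D_{u-2}$, or under $\mathcal D_0$ if $u=1$. Among the blocks read during $\Pi_u$, the triple $Z_u$ influences only those of level $u$. For $u\ge2$ this is because level $u-1$ is free. For $u=1$ the final block has not yet been read.

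The two blocks of level $u$ therefore have law $\pi^{m_0}$, independently of each other, of the indices, and of the other blocks read. In particular, $\Pi_u$ is independent of $(i_u,j_u)$.

*The divergence is small.* Fix all blocks except the first block of level $u$. Then $\Pi_u$ is determined by the at most $p$ states produced by that block. So its consistency classes partition its possible contents into at most $2^{p\sigma}$ parts. If $\mathcal A$ is the class that occurs, then $\mathbb E\ln(1/\pi^{m_0}(\mathcal A))\le p\sigma$.

The block conditioned on $\mathcal A$ has divergence $\ln(1/\pi^{m_0}(\mathcal A))$ from $\pi^{m_0}$. This is at least the sum of the divergences of its $m_0$ marginals from $\pi$. Since $i_u$ is uniform and independent of $\Pi_u$, we get $\mathbb E\,\mathrm{KL}(h_u\|\pi)\le p\sigma/m_0$. The same holds for $h'_u$. Thus $\Delta=\mathrm{KL}(h_u\|\pi)+\mathrm{KL}(h_u'\|\pi)$ satisfies
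$$\gamma\,\mathbb E\Delta\le\frac{2p\gamma\sigma}{m_0}\le\frac{16p^2W}{Q^{11}}\le\frac W{Q^9}.\tag{6}$$

*The conditional law of $(V_u,Z_u)$.* Let $\Xi$ consist of $\Pi_u$, all indices, and $Z_1,\dots,Z_{u-1}$. For $t\ge u$, the only factor $\Phi$ in (5) that involves $Z_t$ is $\Phi_t$. Hence, given $\Xi$ and $V_u$, the triple $Z_u$ has the law of $Z$ given $V=V_u$ in $\mathrm{Exp}(h_u,h_u')$.

Now average (5) over $Z_u,\dots,Z_p$. By (B), the factors $\Phi_u,\dots,\Phi_p$ become independent of all the sets $V_t$.

- If $u$ is odd, no remaining factor $\Phi$ involves $V_u$. So its law given $\Xi$ is $\nu$.
- If $u$ is even, only $\Phi_{u-1}$ involves $V_u=V_{u-1}$. By (B), its law given $\Xi$ is $v_{u-1}$.

*Odd $u$.* Lemma 8, with $v=\nu$, and (6) give
$$\mathbb E\,\mathrm{KL}(v_u\|\nu)\le2W/Q^7,\qquad\mathbb E[\mathrm{KL}(f_u)+\mathrm{KL}(g_u)]\le2W/Q^7.$$
By Markov's inequality, $G_u$ fails with probability at most $2/Q+2/Q^4\le3/Q$.

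*Even $u$.* The event $G'=\{\mathrm{KL}(v_{u-1}\|\nu)\le W/Q^6\}$ is determined by $\Xi$ and contains $G_{u-1}$. Lemma 8, with $v=v_{u-1}$, and (6) give
$$\mathbb E\big[\mathbf 1_{G'}\,(\mathrm{KL}(f_u)+\mathrm{KL}(g_u))\big]\le Q^2\big(W/Q^6+2W/Q^9\big)\le2W/Q^4.$$
Hence $\Pr[G'\setminus G_u]\le2/Q$. □

*Proof of Theorem 2:* For $1\le t<p$, both $G_t$ and $G_{t+1}$ are determined by $(\omega,\Pi_{t+1})$. Lemmas 9 and 10 give
$$\Pr_{\mathcal D_t}[G_{t+1}]\ge(1-12/Q)\Pr_{\mathcal D_{t-1}}[G_t\cap G_{t+1}]\ge\Pr_{\mathcal D_{t-1}}[G_t]-15/Q.$$
By induction, $\Pr_{\mathcal D_{p-1}}[G_p]\ge1-(15p-12)/Q$. Let $E$ be the event that the output exceeds $303\alpha pW$. Applying Lemma 9 with $t=p$ gives
$$\Pr_{\mathcal D_p}[E]\ge\Pr_{\mathcal D_{p-1}}[E]-15p/Q\ge\Pr_{\mathcal D_{p-1}}[E]-0.01.$$
This holds for every deterministic algorithm with $\sigma$ bits, and therefore, by averaging over the coins, for every randomized one. But by Lemma 7 a correct algorithm has $\Pr_{\mathcal D_p}[E]\le1/3+0.01$ and $\Pr_{\mathcal D_{p-1}}[E]\ge2/3-0.01$, a contradiction. □

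**Corollary 2.** *Fix $p$ and put $r=\lceil p/2\rceil$. Suppose that $W\le n$, that $\max\{n,W^{44}\}\le m\le n^{O(1)}$, and that $r+1\le\alpha\le\log^{O(1)}n$. In both streaming models, with unrestricted running time, the space complexity of $p$-pass $\alpha$-approximate Set Cover with weights in $[1,W]$ is*
$$\tilde\Theta\big(mW^{1-1/r}n^{1/r}\big).$$

*Proof:* The upper bound is Theorem 1 with $\rho=\varepsilon=1$. For the lower bound, $Q$ is polylogarithmic, so $m\ge W^{43}m^{1/44}\ge(WQ)^{43}$ for large $n$. Apply Theorem 2 with heavy weight $\min\{W,\lfloor n/Q^{12r}\rfloor\}=\tilde\Omega(W)$. □

**Corollary 3.** *Let the weights lie in $[1,n]$ and let $n\le m\le n^{O(1)}$. A polylogarithmic approximation in $o(\log n/\log\log n)$ passes needs $mn^{1/43-o(1)}$ bits. If $m\ge n^{43}$, it needs $mn^{1-o(1)}$ bits.*

*Proof:* Here $Q^{12r}=n^{o(1)}$. Apply Theorem 2 with $W=\lfloor n^{1/43}/Q\rfloor$ and with $W=\lfloor n/Q^{12r}\rfloor$, respectively. □

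**Remark.** For two passes, Corollary 2 gives $\tilde\Omega(mn)$, whereas Lemma 3 of [8] states a two-pass bound of $\tilde O(mn^{2/3})$. That lemma does not count the pass needed to find the elements missed by the cover of the sample. Its algorithm takes three passes. The analysis of the main theorem of [8] does count this pass, in Lemma 7 of that paper.

## A A Multi-party Protocol for Weighted Set Cover

As in [8], a broadcast is charged once, whatever the number of parties.

**Theorem 3.** *Under the assumptions of Theorem 1, its approximation guarantees can be achieved by $q$ parties and a coordinator in $O(r)$ rounds, with $\tilde O(mW^{1-1/r}n^{1/r}/\varepsilon+qn)$ bits per round.*

*Proof:* The parties first send the weights of their sets. The coordinator then runs Figure 2 for all guesses.

To simulate an application of Lemma 2, it broadcasts the elements in question and receives their local frequencies, using $\tilde O(qn)$ bits. It then announces which elements are rare, and the parties send the indices of the sets containing them. There are at most $F\min\{t,n\}$ such indices, in the notation of Section 2, which is the quantity bounded in Lemma 4.

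To compute $U_{j+1}$, the coordinator broadcasts the selected indices, and each party returns the union of its selected sets as an $n$-bit vector. Each pass thus takes a constant number of rounds. □
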